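# Regularization by the adaptive Nesterov momentum method with non-smooth data spaces and discontinuous linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin proved that the adaptive Nesterov momentum method, stopped by the discrepancy principle, is a regularization method when the data space is uniformly smooth and the linearization of the forward operator is continuous. We keep the iteration, the $p$-convex penalty, the tangential cone condition and a momentum cap below one, and replace the two smoothness hypotheses by a weaker condition. In an arbitrary Banach data space, this condition holds for all linear problems and for all nonlinear problems with compact, possibly discontinuous, linearizations. We obtain strong convergence to the solution set, and to the minimizing solution under the usual range condition. For $p$-convex penalties $\|x\|^p$ on separable spaces, we characterize exactly the data spaces for which convergence holds for all locally uniquely solvable problems, with and without continuity of the linearization. For Hilbert data spaces, range invariant derivatives and capped step sizes, we prove the Bregman rate $O(\delta^\nu)$ under a variational source condition of any order $0<\nu\le1$.

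**Keywords:** ill-posed inverse problems, adaptive Nesterov momentum method, discrepancy principle, non-smooth Banach spaces, convergence rates

## 1. Introduction

The norm in which the data misfit of an inverse problem is measured should reflect the noise. Impulsive noise suggests an $L^1$ norm, and uniformly bounded noise a supremum norm. Neither is smooth, and the forward operator may fail to be smooth as well. This paper asks when a momentum iteration still regularizes in these situations.

We study the equation

$$F(x)=y, \tag{1}$$

where $F:\operatorname{dom}(F)\subset X\to Y$ acts between real Banach spaces, and only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are known. Prior information enters through a $p$-convex function $\mathcal R$ and a starting pair $\xi_0\in\partial\mathcal R(x_0)$. The target is the solution $x^\dagger$ nearest to $x_0$ in the Bregman distance of $\mathcal R$.

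Landweber-type methods [4, 11] solve (1) with cheap steps, but need many of them. Nesterov's extrapolation [12] has led to two-point gradient methods [6, 15], and a related adaptive heavy ball method is studied in [10]. Jin [9] proposed the scheme

$$\begin{aligned}\theta_{k+1}&=\xi_k-\alpha_kL(x_k)^*j_k,\qquad j_k\in J(F(x_k)-y^\delta),\\ \xi_{k+1}&=\theta_{k+1}+\beta_k(\theta_{k+1}-\theta_k),\\ x_{k+1}&=\arg\min_{x\in X}\{\mathcal R(x)-\langle\xi_{k+1},x\rangle\},\end{aligned}\tag{2}$$

with explicit adaptive rules for $\alpha_k$ and $\beta_k$. Here $J$ is a duality mapping of $Y$, and the bounded linear operators $L(x)$ satisfy the tangential cone condition

$$\|F(x)-F(\bar x)-L(\bar x)(x-\bar x)\|\le\eta\|F(x)-F(\bar x)\|,\qquad 0\le\eta<1. \tag{3}$$

The iteration ends at the first index $k_\delta$ with

$$\|F(x_{k_\delta})-y^\delta\|\le\tau\delta. \tag{4}$$

The following results are closest to ours.

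- Theorems 4.5 and 4.6 of [9] give convergence of $x_{k_\delta}$ as $\delta\to0$ if $Y$ is uniformly smooth, $L$ is continuous and bounded, and the momentum coefficients are capped below one. The proof shows that each iterate tends to its noise-free counterpart, which uses the continuity of both $J$ and $L$. No rate is given.
- For iterations without momentum, Clason and Nhu [2] allowed discontinuous $L$ in Hilbert spaces, provided the adjoints $L(x)^*$ are uniformly bounded as maps into one compactly embedded space. Real and Jin [13] treated Landweber iteration with non-smooth operators and non-reflexive data spaces. The idea of substituting compactness for stability comes from this line of work.
- Rates for Landweber-type methods with convex penalties and Hilbert data spaces are known for linear problems with constant steps under variational source conditions [7]. For nonlinear problems with range invariant derivatives they are known under the benchmark source condition [8].

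We leave the iteration of [9] unchanged and prove three results, all under (3) and a momentum cap below one.

Theorem 4.3 establishes the regularization property in an arbitrary Banach space $Y$ under a condition, Assumption 3, that is implied by the hypotheses of [9]. It also holds whenever $F$ is linear, whenever each single operator $L(x)$ is compact, and whenever the Bregman balls of $\mathcal R$ around $x_0$ are compact. The proof makes no use of a noise-free iteration. In general we obtain convergence to the solution set, and we obtain convergence to $x^\dagger$ under the range condition of [9]. Without that condition, [9] still gets one limit for all data. This feature is lost in non-smooth spaces (Remark 5.3).

Theorem 4.5 gives rates when $Y$ is a Hilbert space, $F'$ is range invariant and the step sizes are capped. It covers variational source conditions of every order up to the benchmark, with no smallness requirement on the source constant.

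Theorem 5.1 shows that our conditions on the spaces are necessary when $X$ is separable and $\mathcal R=\|\cdot\|^p$. In particular, the convergence theorem of [9] becomes false if one merely deletes the smoothness of $Y$, or merely deletes the continuity of $L$.

We do not prove that momentum reduces the number of iterations.

Section 2 collects facts from convex analysis, and section 3 describes the method. Section 4 proves convergence and rates. Section 5 contains the counterexamples.

## 2. Preliminaries

We write $B_r(x)$ for a closed ball and $\mathcal N$ for a null space. For a fixed $s>1$ let

$$J(v):=\{j\in Y^*:\ \|j\|=\|v\|^{s-1},\ \langle j,v\rangle=\|v\|^s\}.$$

This set is never empty. If the norm of $Y$ is Fréchet differentiable away from $0$, for example if $Y$ is uniformly smooth, then $J$ is single valued and norm continuous.

Let $\mathcal R:X\to(-\infty,\infty]$ be proper, lower semi-continuous and $p$-convex, that is, for some $p>1$ and $\sigma>0$,

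$$\mathcal R(t\bar x+(1-t)x)+\sigma t(1-t)\|\bar x-x\|^p\le t\mathcal R(\bar x)+(1-t)\mathcal R(x),\qquad 0\le t\le1.$$

Put $p^*=p/(p-1)$. For $\xi\in\partial\mathcal R(x)$ let $D^\xi(z,x):=\mathcal R(z)-\mathcal R(x)-\langle\xi,z-x\rangle$.

We use the following standard facts ([14, Corollary 3.5.11], [9, section 2]). For each $\xi\in X^*$, the function $\mathcal R-\langle\xi,\cdot\rangle$ has a unique minimizer $x$. It is characterized by $\xi\in\partial\mathcal R(x)$ and depends continuously on $\xi$. For $\xi\in\partial\mathcal R(x)$, $\bar\xi\in\partial\mathcal R(\bar x)$ and $z\in\operatorname{dom}(\mathcal R)$,

$$D^\xi(z,x)\ge\sigma\|z-x\|^p, \tag{5}$$

$$D^{\bar\xi}(z,\bar x)-D^\xi(z,x)\le\frac{\|\bar\xi-\xi\|^{p^*}}{p^*(2\sigma)^{p^*-1}}+\langle\bar\xi-\xi,x-z\rangle. \tag{6}$$

The function $\Phi:=D^{\xi_0}(\cdot,x_0)$ is nonnegative, $p$-convex and weakly lower semi-continuous. Expanding the definitions gives

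$$D^\xi(z,x)=\Phi(z)-\Phi(x)+\langle\xi-\xi_0,x-z\rangle. \tag{7}$$

The next fact replaces reflexivity of $X$.

**Lemma 2.1.** *Every set $\{\Phi\le c\}$ is weakly sequentially compact.*

*Proof.* By the theorems of Šmulian and Eberlein [3, V.6], it suffices to show that nonempty closed convex subsets $C_1\supset C_2\supset\cdots$ of this set have a common point. The numbers $v_m=\inf_{C_m}\Phi$ increase to some $v\le c$. Take $u_m\in C_m$ with $\Phi(u_m)\le v_m+1/m$. For $l>m$, the midpoint of $u_l$ and $u_m$ lies in $C_m$, so

$$v_m+\tfrac\sigma4\|u_l-u_m\|^p\le v+1/m.$$

Thus $(u_m)$ converges, and its limit belongs to every $C_m$. ∎

## 3. The adaptive Nesterov momentum method

Throughout, $X$ and $Y$ are arbitrary real Banach spaces unless stated otherwise.

**Assumption 1.** $\mathcal R$ is proper, lower semi-continuous and $p$-convex with constant $\sigma$, and $\xi_0\in\partial\mathcal R(x_0)$.

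**Assumption 2.** For some $\rho>0$, the ball $B:=B_{2\rho}(x_0)$ lies in $\operatorname{dom}(F)$, and (1) has a solution with $\Phi\le\sigma\rho^p$. There are bounded linear operators $L(x):X\to Y$, $x\in B$, such that (3) holds for all $x,\bar x\in B$.

From (3) we get

$$(1-\eta)\|F(x)-F(\bar x)\|\le\|L(\bar x)(x-\bar x)\|\le(1+\eta)\|F(x)-F(\bar x)\|. \tag{8}$$

Hence $F$ is continuous and bounded on $B$. Taking a solution for $\bar x$ in (8) shows that the solutions in $B$ form a closed convex set. It also shows that

$$z_n\in B,\quad z_n\rightharpoonup z,\quad F(z_n)\to y\quad\Longrightarrow\quad F(z)=y. \tag{9}$$

Let $S$ be the set of solutions in $B\cap\operatorname{dom}(\mathcal R)$. By Lemma 2.1 and strict convexity, $\Phi$ has a unique minimizer $x^\dagger$ on $S$, and $\|x^\dagger-x_0\|\le\rho$ by (5). If $F(x_0)=y$, the method stops at $x_0=x^\dagger$, so we assume $F(x_0)\ne y$.

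Even without continuity, the cone condition ties the operators $L(x)$ to one another.

**Lemma 3.1.** *Let Assumption 2 hold and $0<d<2\rho$. For $x\in B_{2\rho-d}(x_0)$, $\bar x\in B$ and $h\in X$,*

$$\|L(x)h\|\le\frac{1+\eta}{1-\eta}\Big(\|L(\bar x)h\|+\frac2d\|F(x)-F(\bar x)\|\,\|h\|\Big).$$

*In particular, $L$ is bounded on $B_{2\rho-d}(x_0)$.*

*Proof.* By homogeneity let $\|h\|=d$, so that $x+h\in B$. By (8),

$$\|L(x)h\|\le(1+\eta)\big(\|F(x+h)-F(\bar x)\|+\|F(x)-F(\bar x)\|\big),$$

$$(1-\eta)\|F(x+h)-F(\bar x)\|\le\|L(\bar x)h\|+(1+\eta)\|F(x)-F(\bar x)\|.$$

Insert the second inequality into the first. For boundedness take $\bar x=x_0$. ∎

We now state Algorithms 1 and 2 of [9] together, as variants I and II. Fix

$$\tau>\frac{1+\eta}{1-\eta},\qquad 0<\mu_1\le\infty,\qquad 0\le\hat\beta_k\le\beta<1.$$

The value $\mu_1=\infty$, which removes the step cap, is not allowed in [9]. The choice $\hat\beta_k\equiv0$ gives a Landweber-type method.

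**Algorithm 1.** Set $\theta_0=\xi_0$, $x_{-1}=x_0$, $m_0=0$ and $\beta_{-1}=\tilde\gamma_0=0$. For $k\ge0$:

1. Put $r_k=F(x_k)-y^\delta$. If $\|r_k\|\le\tau\delta$, stop and set $k_\delta=k$.
2. Select any $j_k\in J(r_k)$. Put $g_k=L(x_k)^*j_k$ and
$$b_k=\big((1-\eta)\|r_k\|-(1+\eta)\delta\big)\|r_k\|^{s-1},\qquad \alpha_k=\min\Big\{\frac{\bar\mu\, b_k^{p-1}}{\|g_k\|^p},\ \mu_1\|r_k\|^{p-s}\Big\}.$$
3. Put $\theta_{k+1}=\xi_k-\alpha_kg_k$, $m_{k+1}=\theta_{k+1}-\theta_k$ and
$$\tilde\gamma_{k+1}=\beta_{k-1}\big(\langle m_k,x_k-x_{k-1}\rangle+\tilde\gamma_k\big)-\alpha_kb_k.$$
4. If $m_{k+1}=0$, put $\beta_k=0$. Otherwise let $\beta_k$ minimize the function $\pi_k$ below over $[0,\hat\beta_k]$. Define $\xi_{k+1}$ and $x_{k+1}$ by (2).

In *variant I*, $X$ is a Hilbert space, $p=2$, $\bar\mu=\mu_0\in(0,4\sigma)$ and

$$\pi_k(t)=\frac{t^2}{4\sigma}\|m_{k+1}\|^2-\frac{t\alpha_k}{2\sigma}\langle g_k,m_{k+1}\rangle+t\tilde\gamma_{k+1}.$$

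In *variant II*, $\mu_0\in(0,2\sigma)$, $\omega>1$, $\bar\mu=\mu_0(p^*/\omega)^{p-1}$ and

$$\pi_k(t)=\frac{\omega(\omega^{p-1}-1)^{1-p^*}}{p^*(2\sigma)^{p^*-1}}\,t^{p^*}\|m_{k+1}\|^{p^*}+t\tilde\gamma_{k+1}.$$

The minimizers are the explicit momentum coefficients of [9]. We suppress the dependence of the iterates on $\delta$ and write

$$\Delta_k:=D^{\xi_k}(x^\dagger,x_k),\qquad c_\tau:=1-\eta-\frac{1+\eta}{\tau}>0.$$

The descent estimate below is from [9]. We repeat its proof because our hypotheses are weaker.

**Lemma 3.2.** *Let Assumptions 1 and 2 hold. Algorithm 1 is well defined and $k_\delta<\infty$. There is $c_0>0$, depending only on $p$, $\sigma$, $\eta$ and the parameters of the algorithm, such that for $k<k_\delta$ and $\hat x\in S$,*

$$D^{\xi_{k+1}}(\hat x,x_{k+1})\le D^{\xi_k}(\hat x,x_k)-c_0\alpha_k\|r_k\|^s, \tag{10}$$

$$\alpha_k\|r_k\|^s\ge\min\{\bar\mu c_\tau^{p-1}\|L(x_k)\|^{-p},\mu_1\}\,\|r_k\|^p. \tag{11}$$

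*Moreover, there are $d,c_1>0$, independent of $\delta$, the data and the selections, such that all iterates lie in $B':=B_{2\rho-d}(x_0)$ and $\alpha_k\|r_k\|^s\ge c_1\|r_k\|^p$ for $k<k_\delta$.*

*Proof.* Suppose that $x_0,\dots,x_k\in B$ and that the method has not stopped at step $k$. By (3),

$$\langle g_k,x_k-\hat x\rangle\ge\|r_k\|^s-\big(\delta+\eta\|F(x_k)-y\|\big)\|r_k\|^{s-1}\ge b_k\ge c_\tau\|r_k\|^s.$$

So $g_k\ne0$, and (11) follows from $\|g_k\|\le\|L(x_k)\|\|r_k\|^{s-1}$. We have

$$m_{k+1}=\beta_{k-1}m_k-\alpha_kg_k,\qquad \xi_{k+1}-\xi_k=\beta_km_{k+1}-\alpha_kg_k. \tag{12}$$

The first identity gives $\langle m_{k+1},x_k-\hat x\rangle\le\tilde\gamma_{k+1}$ by induction.

Insert the second identity into (6). In variant I expand the square. In variant II use the convexity inequality

$$(a+b)^{p^*}\le\omega(\omega^{p-1}-1)^{1-p^*}a^{p^*}+\omega b^{p^*},\qquad a,b\ge0.$$

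The choice of $\alpha_k$ then yields

$$D^{\xi_{k+1}}(\hat x,x_{k+1})-D^{\xi_k}(\hat x,x_k)\le-c_*\alpha_kb_k+\pi_k(\beta_k),$$

where $c_*=1-\mu_0/(4\sigma)$ in variant I and $c_*=1-(\mu_0/(2\sigma))^{p^*-1}$ in variant II. Since $\pi_k(\beta_k)\le\pi_k(0)=0$, we obtain (10) with $c_0=c_*c_\tau$. Taking $\hat x=x^\dagger$ and using (5) gives $\|x_{k+1}-x^\dagger\|\le\rho$. Hence $x_{k+1}\in B$, which closes the induction.

If $k_\delta\ge1$, then $\|r_0\|\ge\frac12\|F(x_0)-y\|$. By (10) and (11), $\Delta_1\le\sigma\rho^p-c$ with a fixed $c>0$. Therefore $\|x_k-x^\dagger\|\le\rho-d$ for $k\ge1$, with a fixed $d>0$, and all iterates lie in $B'$. Lemma 3.1 and (11) now provide $c_1$. Finally, each step lowers $\Delta_k$ by at least $c_0c_1(\tau\delta)^p$, so $k_\delta<\infty$. ∎

## 4. Convergence analysis

We index the iteration by the size of the residual. For $\epsilon\ge\tau\delta$ put

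$$k(\epsilon):=\min\{k:\|r_k\|\le\epsilon\},\qquad E(\epsilon):=\Delta_{k(\epsilon)}.$$

Then $k(\tau\delta)=k_\delta$, and $E$ is nondecreasing with values in $[0,\Delta_0]$. Lemma 3.2 gives

$$k(\epsilon)\le\frac{\Delta_0}{c_0c_1\epsilon^p},\qquad \sum_{i<k(\epsilon)}\alpha_i\|r_i\|^{s-1}\le\frac{\Delta_0}{c_0\epsilon}. \tag{13}$$

Solving the recursion (12) gives

$$\xi_k-\xi_0=-\sum_{i<k}w_{k,i}\alpha_ig_i,\qquad 1\le w_{k,i}:=1+\sum_{l=i}^{k-1}\beta_i\cdots\beta_l\le W:=\frac1{1-\beta}. \tag{14}$$

### 4.1. Regularization property

**Assumption 3.** At least one of the following holds.

(a) If $x$ is an interior point of $B$ with $F(x)\ne y$, and if $z_n\to x$, $v_n\to F(x)-y$ and $j_n\in J(v_n)$, then $\{L(z_n)^*j_n\}$ is relatively compact in $X^*$.

(b) If $z_n\in B$, $\sup_n\Phi(z_n)<\infty$, $z_n\rightharpoonup z$ and $F(z_n)\to y$, then $\|L(x)(z_n-z)\|\to0$ uniformly for $x\in B_r(x_0)$, for each $r<2\rho$.

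We say that the pair $(X,Y)$ has **property (P)** if $\{K^*j_n\}$ is relatively compact whenever $K:X\to Y$ is bounded and linear, $v_n\to v\ne0$ in $Y$, and $j_n\in J(v_n)$. It holds for every $X$ if the norm of $Y$ is Fréchet differentiable away from $0$.

**Lemma 4.1.** *Under Assumptions 1 and 2, each of the following implies Assumption 3.*

(i) *Every operator $L(x)$ is compact.*

(ii) *$L$ is continuous in operator norm and $(X,Y)$ has property (P).*

(iii) *There is $\kappa\ge1$ with $\|L(x)h\|\le\kappa\|L(x^\dagger)h\|$ for all $x\in B$ and $h\in X$.*

(iv) *The sets $\{\Phi\le c\}$ are norm compact.*

Case (ii) contains the setting of [9]. Case (iii) contains every bounded linear $F$, with $L(x)=F$.

*Proof.* (i) For sequences as in (a), Lemma 3.1 and the continuity of $F$ give, for large $n$,

$$|\langle L(z_n)^*j_n,h\rangle|\le C\|L(x)h\|+\epsilon_n\|h\|,\qquad\epsilon_n\to0.$$

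Apply the Hahn–Banach theorem on the subspace $\{(L(x)h,h):h\in X\}$ of $Y\times X$. It yields $L(z_n)^*j_n=L(x)^*\lambda_n+f_n$ with $\|\lambda_n\|\le C$ and $\|f_n\|\le\epsilon_n$. Since $L(x)^*$ is compact, (a) follows.

(ii) Here $L(z_n)^*j_n-L(x)^*j_n\to0$, so (P) gives (a).

(iii) For sequences as in (b), (8) and (9) give $L(x^\dagger)(z_n-z)\to0$. Hence (b) holds.

(iv) For sequences as in (b), we have $z_n\to z$ in norm. Lemma 3.1 then gives (b). ∎

The next estimate adapts the smallest-residual argument of [4] to noisy data and momentum.

**Lemma 4.2.** *Let Assumptions 1 and 2 hold, and put $M=8W/c_0$. For $\epsilon\ge\tau\delta$, $k=k(\epsilon)$, $l\le k$ and $\hat x\in S$,*

$$\langle\xi_k-\xi_0,x_k-\hat x\rangle\le W\sum_{i<l}\alpha_i|\langle g_i,x_k-\hat x\rangle|+M(\Delta_l-\Delta_k). \tag{15}$$

*In particular, $\Phi(x_k)\le(1+M)\Delta_0$.*

*Proof.* For $i<k$, both $\|r_k\|$ and $\delta$ are smaller than $\|r_i\|$. By (8),

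$$\|L(x_i)(x_k-\hat x)\|\le(1+\eta)\big(\|r_k-r_i\|+\|F(x_i)-y\|\big)\le8\|r_i\|.$$

By (10), the terms of (14) with $i\ge l$ therefore contribute at most

$$8W\sum_{l\le i<k}\alpha_i\|r_i\|^s\le M(\Delta_l-\Delta_k).$$

This proves (15). For the last claim take $l=0$ and $\hat x=x^\dagger$, and use (7). ∎

**Theorem 4.3.** *Let Assumptions 1–3 hold, and consider either variant of Algorithm 1. Let $\delta_n\to0$, with arbitrary data $\|y^{\delta_n}-y\|\le\delta_n$ and arbitrary selections $j_k$. Denote the outputs by $(\hat x_n,\hat\xi_n)$. Then there is $x^*\in S$ such that, along a subsequence,*

$$D^{\hat\xi_n}(x^*,\hat x_n)\to0\qquad\text{and}\qquad\|\hat x_n-x^*\|\to0.$$

*Consequently $\operatorname{dist}(x_{k_\delta},S)\to0$ as $\delta\to0$. If $S=\{x^\dagger\}$, or if $\mathcal N(L(x^\dagger))\subset\mathcal N(L(x))$ for all $x\in B$, then*

$$\lim_{\delta\to0}D^{\xi_{k_\delta}}(x^\dagger,x_{k_\delta})=0\qquad\text{and}\qquad\lim_{\delta\to0}\|x_{k_\delta}-x^\dagger\|=0.$$

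The null space inclusion follows from the condition $\operatorname{Ran}(L(x)^*)\subset\overline{\operatorname{Ran}(L(x^\dagger)^*)}$ used in [9].

*Proof.* An index $n$ marks the quantities of the $n$th run.

*Step 1: a candidate limit.* By a diagonal argument we may assume that $E_n(1/m)\to e_m$ as $n\to\infty$, for each integer $m\ge1$. The numbers $e_m$ decrease to some $e\ge0$. Choose $n_1<n_2<\cdots$ with $\tau\delta_{n_m}\le1/m$ and $|E_{n_m}(1/m)-e_m|\le1/m$. After passing to this subsequence, we have thresholds $\epsilon_n\ge\tau\delta_n$ with

$$\epsilon_n\to0,\qquad E_n(\epsilon_n)\to e.$$

Let $(z_n,\zeta_n)$ be the iterate $(x_k,\xi_k)$ of the $n$th run at $k=k_n(\epsilon_n)$. Then $F(z_n)\to y$, and $\Phi(z_n)$ is bounded by Lemma 4.2. By Lemma 2.1 and (9), a further subsequence satisfies $z_n\rightharpoonup x^*\in S$.

*Step 2: the early steps.* Fix $m$ and put $l_n=k_n(1/m)$ for large $n$. We claim that

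$$\sum_{i<l_n}\alpha_i^n|\langle g_i^n,z_n-x^*\rangle|\to0. \tag{16}$$

Under Assumption 3(b) this follows from (13), because the sum is at most

$$\frac{m\Delta_0}{c_0}\sup_{x\in B'}\|L(x)(z_n-x^*)\|.$$

Suppose that 3(a) holds. By (13), the integers $l_n$ and the step sizes $\alpha_i^n$, $i<l_n$, are bounded independently of $n$. We show by induction on $i$ that the set $G_i=\{g_i^n:\ l_n>i\}$ is relatively compact.

Assume this for all smaller indices. By (14), the points $\xi_i^n$ with $l_n>i$ lie in a compact set, and hence so do the points $x_i^n$. Any sequence of such indices $n\to\infty$ thus has a subsequence with $x_i^n\to x\in B'$. Along it, $r_i^n\to F(x)-y$, and this limit has norm at least $1/m$. Assumption 3(a) gives a convergent subsequence of $g_i^n$, which completes the induction.

A weakly null sequence tends to zero uniformly on compact subsets of $X^*$. This proves (16).

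*Step 3: strong convergence.* For large $n$ we have $l_n\le k_n(\epsilon_n)$. By (15) and (16),

$$\limsup_{n\to\infty}\langle\zeta_n-\xi_0,z_n-x^*\rangle\le M(e_m-e).$$

Let $m\to\infty$. Then (7) and the weak lower semi-continuity of $\Phi$ give

$$\limsup_{n\to\infty}D^{\zeta_n}(x^*,z_n)\le\Phi(x^*)-\liminf_{n\to\infty}\Phi(z_n)\le0.$$

Since $k_n(\epsilon_n)\le k_{\delta_n}$, inequality (10) with $\hat x=x^*$ yields

$$D^{\hat\xi_n}(x^*,\hat x_n)\le D^{\zeta_n}(x^*,z_n)\to0.$$

Norm convergence follows from (5).

*Step 4: identification of the limit.* If $S=\{x^\dagger\}$, then $x^*=x^\dagger$. Otherwise assume the null space inclusion. By (8), $x^*-x^\dagger\in\mathcal N(L(x^\dagger))$, so every $g_i^n$ annihilates $x^*-x^\dagger$. By (14) and (7),

$$D^{\hat\xi_n}(x^\dagger,\hat x_n)-D^{\hat\xi_n}(x^*,\hat x_n)=\Phi(x^\dagger)-\Phi(x^*)\le0.$$

Thus $D^{\hat\xi_n}(x^\dagger,\hat x_n)\to0$. The original sequence of runs was arbitrary, so the assertions for $\delta\to0$ follow. ∎

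### 4.2. Convergence rates

We measure the smoothness of $x^\dagger$ by

$$\varphi(t):=\sup\{\Phi(x^\dagger)-\Phi(z):\ z\in B,\ \|F(z)-y\|\le t\}.$$

This function is nondecreasing with values in $[0,\Delta_0]$. By Lemma 2.1 and (9), $\varphi(t)\to0$ as $t\to0$. A bound $\varphi(t)\le ct^\nu$ is a weak form of the variational source conditions that originate in [5].

For $\gamma>0$, $\gamma'\ge0$ and $\epsilon\ge\tau\delta$ we have

$$c_0\sum_{i<k(\epsilon)}\alpha_i\|r_i\|^{s-\gamma}\Delta_i^{\gamma'}\le\gamma\int_\epsilon^\infty E(t)^{\gamma'}\big(E(t)-E(\epsilon)\big)\,t^{-\gamma-1}\,dt. \tag{17}$$

To see this, use (10) and write $\|r_i\|^{-\gamma}=\gamma\int_{\|r_i\|}^\infty t^{-\gamma-1}dt$. If $\|r_i\|\le t$, then $i\ge k(t)$. So for fixed $t$, the relevant indices satisfy $\Delta_i\le E(t)$, and their decrements $\Delta_i-\Delta_{i+1}$ sum to at most $E(t)-E(\epsilon)$.

We begin with a crude bound, valid in any data space.

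**Lemma 4.4.** *Let Assumptions 1 and 2 and condition (iii) of Lemma 4.1 hold. With $q=c_0/(c_0+4\kappa W)$,*

$$E(\epsilon)\le\bar\varphi(\epsilon):=q\int_1^\infty\varphi(2\epsilon u)\,u^{-1-q}\,du,\qquad\epsilon\ge\tau\delta.$$

*Proof.* For $k=k(\epsilon)$ we have $\|F(x_k)-y\|\le2\epsilon$, and hence $\|L(x_i)(x_k-x^\dagger)\|\le4\kappa\epsilon$. Put $I(\epsilon)=\int_\epsilon^\infty E(t)t^{-2}dt$. By (7), (14) and (17) with $\gamma=1$, $\gamma'=0$,

$$E(\epsilon)\le\varphi(2\epsilon)+\frac{4\kappa W}{c_0}\big(\epsilon I(\epsilon)-E(\epsilon)\big).$$

Equivalently,

$$E(\epsilon)\le q\varphi(2\epsilon)+(1-q)\epsilon I(\epsilon).$$

Hence $-(\epsilon^{1-q}I(\epsilon))'\le q\varphi(2\epsilon)\epsilon^{-1-q}$ almost everywhere. Since $I(\epsilon)\le\Delta_0/\epsilon$, integration up to infinity gives $\epsilon I(\epsilon)\le\bar\varphi(\epsilon)$. Also $\varphi(2\epsilon)\le\bar\varphi(\epsilon)$, and the claim follows. ∎

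For Hilbert data spaces we can remove the restriction to exponents below $q$. We use the range invariance condition of [4, 8]: with $A=F'(x^\dagger)$,

$$F'(x)=Q_xA,\qquad\|I-Q_x\|\le\kappa_0\|x-x^\dagger\|\qquad(x\in B), \tag{18}$$

where the $Q_x$ are bounded linear operators on $Y$. Linear problems satisfy (18) with $\kappa_0=0$.

**Theorem 4.5.** *Let Assumptions 1 and 2 hold with $p\ge2$, $Y$ a Hilbert space, and $F$ Fréchet differentiable with $L=F'$ satisfying (18). Let $\mu_1<\infty$, and suppose that $\varphi(t)\le ct^\nu$ for all $t>0$, with some $c>0$ and $0<\nu\le1$. Then both variants of Algorithm 1 satisfy, for $\tau\delta\le1$,*

$$D^{\xi_{k_\delta}}(x^\dagger,x_{k_\delta})\le C\delta^\nu,\qquad\|x_{k_\delta}-x^\dagger\|\le C\delta^{\nu/p},\qquad k_\delta\le C\delta^{\nu-p},$$

*where $C$ is independent of $\delta$ and of the data.*

The proof uses the auxiliary dual sequence of [8] and the summation device for inertial methods from [1].

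*Proof.* Fix $\epsilon\in[\tau\delta,1]$. Constants $C$ do not depend on $\epsilon$, $\delta$ or the data.

*Step 1: dual variables.* Put

$$a_k=\alpha_k\|r_k\|^{s-1},\qquad u_k=\frac{Q_{x_k}^*r_k}{\|r_k\|},\qquad v_k=A(x_k-x^\dagger),\qquad e_k=\|x_k-x^\dagger\|.$$

Then $\|u_k\|\le C$ and $\alpha_kg_k=a_kA^*u_k$. Starting from $\vartheta_{-1}=\vartheta_0=\lambda_0=0$, define

$$\vartheta_{k+1}=\lambda_k-a_ku_k,\qquad\lambda_{k+1}=\vartheta_{k+1}+\beta_k(\vartheta_{k+1}-\vartheta_k).$$

By induction, $\xi_k=\xi_0+A^*\lambda_k$.

The source condition and (8) give, for $z\in B$,

$$\Phi(x^\dagger)-\Phi(z)\le C\|A(z-x^\dagger)\|^\nu\le C\epsilon^\nu+C\epsilon^{\nu-1}\|A(z-x^\dagger)\|.$$

The last term is convex and continuous. Fenchel–Rockafellar duality therefore provides $\lambda\in Y$ with $\|\lambda\|\le C\epsilon^{\nu-1}$ and

$$\Phi(x^\dagger)-\Phi(z)\le C\epsilon^\nu-\langle\lambda,A(z-x^\dagger)\rangle,\qquad z\in B.$$

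Together with (7), this yields

$$\Delta_k\le C\epsilon^\nu+\langle\lambda_k-\lambda,v_k\rangle. \tag{19}$$

Let $n$ be the first index with $\langle\lambda_n-\lambda,v_n\rangle\le4\epsilon\|\lambda_n-\lambda\|$. Since $\|v_{k(\epsilon)}\|\le4\epsilon$, we have $n\le k(\epsilon)$. Put $H=\max_{k\le n}\|\vartheta_k-\lambda\|$. Then $\|\lambda_k-\lambda\|\le3H$ for $k\le n$, and (19) gives

$$E(\epsilon)\le\Delta_n\le C\epsilon^\nu+12\epsilon H. \tag{20}$$

*Step 2: a bound on $H$.* Let $k<n$. The mean value inequality, (18) and (8) give

$$\|F(x_k)-y-v_k\|\le\tfrac12\kappa_0e_k\|v_k\|\le2\kappa_0e_k\|r_k\|.$$

It follows that $\|Q_{x_k}^*r_k-v_k\|\le\epsilon+3\kappa_0e_k\|r_k\|$. By the minimality of $n$,

$$\langle u_k,\lambda_k-\lambda\rangle\ge-3\kappa_0e_k\|\lambda_k-\lambda\|\ge-9\kappa_0e_kH.$$

With $\Gamma_k=\|\vartheta_k-\lambda\|^2$ we have the identity

$$\|\lambda_k-\lambda\|^2=\Gamma_k+\beta_{k-1}(\Gamma_k-\Gamma_{k-1})+\beta_{k-1}(1+\beta_{k-1})\|\vartheta_k-\vartheta_{k-1}\|^2.$$

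Expanding $\Gamma_{k+1}=\|\lambda_k-\lambda-a_ku_k\|^2$ now gives

$$(\Gamma_{k+1}-\Gamma_k)_+\le\beta(\Gamma_k-\Gamma_{k-1})_++2\|\vartheta_k-\vartheta_{k-1}\|^2+Ca_k^2+CHa_ke_k. \tag{21}$$

The residuals are bounded, $p\ge2$, and $a_k^2\le\mu_1\|r_k\|^{p-2}\alpha_k\|r_k\|^s$. Hence $\sum_{k<n}a_k^2\le C$ by (10). From

$$\|\vartheta_{k+1}-\vartheta_k\|\le\beta\|\vartheta_k-\vartheta_{k-1}\|+Ca_k$$

we also get $\sum_{k<n}\|\vartheta_{k+1}-\vartheta_k\|^2\le C$. Summing (21) and using $\beta<1$, we obtain

$$H^2\le\|\lambda\|^2+C+CH\sum_{k<n}a_ke_k,\qquad\text{so}\qquad H\le C\epsilon^{\nu-1}+C\sum_{k<n}a_ke_k.$$

*Step 3: closing the estimate.* By (5), $e_k\le(\Delta_k/\sigma)^{1/p}$. Apply (17) with $\gamma=1$ and $\gamma'=1/p$; the part of the integral over $[1,\infty)$ is bounded. Then (20) becomes

$$E(\epsilon)\le C\epsilon^\nu+C\epsilon\int_\epsilon^1E(t)^{1+1/p}\,t^{-2}\,dt.$$

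Condition (18) implies condition (iii) of Lemma 4.1. Lemma 4.4 therefore gives $E(t)\le Ct^{\nu'}$ with $\nu'=\min\{\nu,q/2\}>0$. Thus $U(t)=E(t)/t$ satisfies

$$U(\epsilon)\le C\epsilon^{\nu-1}+C\int_\epsilon^1U(t)\,t^{\nu'/p-1}\,dt,\qquad\tau\delta\le\epsilon\le1.$$

The kernel is integrable on $(0,1)$, and $\epsilon^{\nu-1}$ is nonincreasing. Gronwall's inequality yields $E(\epsilon)\le C\epsilon^\nu$. Taking $\epsilon=\tau\delta$ and using (5) proves both error bounds.

Finally, Lemma 3.2 and (17) with $\gamma=p$, $\gamma'=0$ give

$$k_\delta\le\frac1{c_1}\sum_{i<k_\delta}\alpha_i\|r_i\|^{s-p}\le C\int_{\tau\delta}^\infty E(t)\,t^{-p-1}\,dt\le C\delta^{\nu-p}.\qquad∎$$

**Remark 4.6.** The benchmark condition $\xi_0+A^*\lambda^\dagger\in\partial\mathcal R(x^\dagger)$ of [8] gives $\nu=1$. Now let $X$ be a Hilbert space, $\mathcal R=\frac12\|\cdot\|^2$, and $x^\dagger-x_0=(A^*A)^\mu w$ with $0<\mu\le1/2$. With $h=z-x^\dagger$, the interpolation and Young inequalities give

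$$\Phi(x^\dagger)-\Phi(z)\le\|w\|\|Ah\|^{2\mu}\|h\|^{1-2\mu}-\tfrac12\|h\|^2\le C\|Ah\|^{4\mu/(1+2\mu)}.$$

Theorem 4.5 then yields the classical optimal order $\|x_{k_\delta}-x^\dagger\|=O(\delta^{2\mu/(1+2\mu)})$. Unlike in [4], $\|w\|$ need not be small.

## 5. Counterexamples and necessary conditions

In this section $X$ is separable and $\mathcal R=\|\cdot\|^p$ is $p$-convex. A separable Hilbert space with $p=2$ is an example. By Lemma 2.1, $X$ is reflexive. We fix a variant of Algorithm 1 and any admissible parameters with $0<\eta<1$ and $\mu_1<\infty$.

A *test problem* is a problem satisfying Assumption 2 that has exactly one solution in $B$. The method *converges* on it if $x_{k_\delta}\to x^\dagger$ as $\delta\to0$, for all admissible data and selections.

**Theorem 5.1.** *In this setting, let $Y$ be any Banach space.*

(i) *The method converges on all test problems with continuous $L$ if and only if $(X,Y)$ has property (P).*

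(ii) *The method converges on all test problems if and only if every bounded linear operator from $X$ to $Y$ is compact.*

*In both parts, the counterexamples can be taken Fréchet differentiable, with $L=F'$.*

*Proof.* Sufficiency follows from Theorem 4.3 and Lemma 4.1. If either condition fails, there is a non-compact operator $K_0:X\to Y$, so $Y$ is infinite dimensional.

*A common construction.* Take $x_0\in X$ and $\phi\in X^*$ with $\|x_0\|=\|\phi\|=\phi(x_0)=1$. Put $\xi_0=p\phi$, $\sigma\rho^p=p-1$ and $y=0$. The solution will be $x^\dagger=0$, so that

$$\Delta_k=(p-1)\|x_k\|^p,\qquad\|\xi_k\|=p\|x_k\|^{p-1}.$$

Given $v\in Y$ with $a=\|v\|>0$, take $\psi\in Y^*$ with $\|\psi\|=1$ and $\psi(v)=a$. Let $Px=x-\phi(x)x_0$. Choose unit functionals $\phi_n$ that separate the points of $X$, and a normalized basic sequence $(w_n)$ in $\mathcal N(\psi)$. Define

$$Ax=\phi(x)v+\sum_{n\ge1}2^{-n}\phi_n(Px)w_n,\qquad K=\big(I-a^{-1}\psi(\cdot)v\big)K_0P.$$

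Then $A$ is compact and injective, $Ax_0=v$ and $A^*\psi=a\phi$. The operator $K-K_0$ has finite rank, $Kx_0=0$ and $K^*\psi=0$.

For $0<\varepsilon\le1$ and a smooth function $\chi$ with compact support in $(0,\infty)$, put

$$G(x)=Ax+\varepsilon\chi(\phi(x))Kx.$$

Since $\psi(G(x))=a\phi(x)$, the only zero of $G$ is $0$, and

$$a|\phi(x-\bar x)|\le\|G(x)-G(\bar x)\|.$$

The remainder $G(x)-G(\bar x)-G'(\bar x)(x-\bar x)$ equals

$$\varepsilon\big(\chi(\phi(x))-\chi(\phi(\bar x))\big)Kx-\varepsilon\chi'(\phi(\bar x))\,\phi(x-\bar x)K\bar x.$$

Hence $G$ satisfies (3) on $B$ with a constant $C_\chi\varepsilon$.

In both parts we shall find $h_n\rightharpoonup0$, noise levels $\delta_n\to0$ with $\delta_n\ge\|Ah_n\|^{1/2}$, and an index $i_0$ such that the $n$th run satisfies

$$L(x_i)=A\quad(i\ne i_0),\qquad\liminf_{n\to\infty}\alpha_{i_0}|\langle g_{i_0},h_n\rangle|>0. \tag{22}$$

This rules out convergence. Indeed, pair (14) at $k=k_{\delta_n}$ with $h_n$. By (13), the terms with $i\ne i_0$ contribute at most $W\Delta_0\|Ah_n\|/(c_0\tau\delta_n)$, which tends to $0$. Also $\langle\xi_0,h_n\rangle\to0$, and $w_{k,i_0}\ge1$. So $\|\xi_{k_{\delta_n}}\|$, and with it $\|x_{k_{\delta_n}}\|$, stays away from zero.

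*Necessity in (i).* Let $K_0$, $v_n\to v\ne0$ and $j_n\in J(v_n)$ violate (P), and use this $v$ in the construction. The sequence $f_n=K^*j_n$ is bounded but not relatively compact. Along a subsequence, $f_n\rightharpoonup f$, and there are unit vectors $u_n\rightharpoonup u$ with $\inf_n\langle f_n-f,u_n\rangle>0$. Then $h_n=u_n-u$ is weakly null, $Ah_n\to0$, and

$$\liminf_{n\to\infty}\langle j_n,Kh_n\rangle>0.$$

Take $F=G$, $L=G'$, $\chi(1)=1$ and

$$y^{\delta_n}=v-v_n,\qquad\delta_n=\|v-v_n\|+\|Ah_n\|^{1/2}.$$

Then $r_0=v_n$, and we select $j_n$ in the initial step. We have $L(x_0)=A+\varepsilon K$, whose norm is at most $\|A\|+\|K\|$.

By (10) and (11), there is $c\in(0,1)$, independent of $\chi$ and $\varepsilon$, with the following property: if $G$ satisfies (3) with constant $\eta$, then $\|x_k\|\le1-c$ for $k\ge1$ and large $n$. Choose $\chi$ with support in $(1-c,\infty)$, and then $\varepsilon$ with $C_\chi\varepsilon\le\eta$. Now $L(x_k)=A$ for $k\ge1$. By (11), $\alpha_0$ is bounded away from zero, and

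$$\langle g_0,h_n\rangle=\varepsilon\langle j_n,Kh_n\rangle+o(1).$$

Thus (22) holds with $i_0=0$.

*Necessity in (ii).* Take $v$ of small norm $a$, specified below in terms of the parameters only. Since $K$ is not compact and $X$ is reflexive, there are $h_n\rightharpoonup0$ and unit vectors $\lambda_n\in Y^*$ with $\langle\lambda_n,Kh_n\rangle\ge1$. Passing to a subsequence, we may assume that $\delta_n=\|Ah_n\|^{1/2}$ decreases strictly to $0$ and that $\tau\delta_n<a/2$. Put $y^{\delta_n}=(\delta_n/a)v$. Whenever the residual $r$ is a positive multiple of $v$, select $\|r\|^{s-1}\psi\in J(r)$.

The operator $F$ will equal $A$ near $x_0$, so the initial step can be computed in advance. We have $\|r_0\|=a-\delta_n$ and $g_0=a\|r_0\|^{s-1}\phi$. If $a^p\le\bar\mu c_\tau^{p-1}/\mu_1$, then

$$\alpha_0=\mu_1\|r_0\|^{p-s},\qquad m_1=-\mu_1a\|r_0\|^{p-1}\phi,\qquad\tilde\gamma_1\le-c_\tau\mu_1(a/2)^p.$$

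In either variant, $\pi_0'(t)\le\tilde\gamma_1+Ca^{pp^*}$ on $[0,1]$, with $C$ depending only on the parameters. For small $a$ this is negative, so $\beta_0=\hat\beta_0$. Consequently

$$x_1=t_nx_0,\qquad t_n^{p-1}=1-\frac{(1+\hat\beta_0)\mu_1a(a-\delta_n)^{p-1}}{p}.$$

For small $a$, the numbers $t_n$ decrease strictly to some $t_*\in(1/2,1)$.

Choose $\ell_n>0$ with $\ell_n\le a(t_n-t_*)/2$ and $\ell_n/(t_n-t_*)\to0$, such that the intervals $I_n=[at_n-\ell_n,at_n+\ell_n]$ are disjoint. Take $\Theta_0\in C_c^\infty((-1,1)^2)$ with $\Theta_0(0)=0$ and $\nabla\Theta_0(0)=(0,1)$. Define $\Theta:Y\to\mathbb R$ by

$$\Theta(w)=\sum_n\ell_n\,\Theta_0\Big(\frac{\psi(w-t_nv)}{\ell_n},\frac{\lambda_n(w-t_nv)}{\ell_n}\Big).$$

The summands have disjoint supports, and the sum is locally finite off the hyperplane $\psi=at_*$. Near this hyperplane, $\Theta(w)=o(|\psi(w)-at_*|)$. So $\Theta$ is Fréchet differentiable everywhere, with bounded derivative. Moreover $\Theta(t_nv)=0$ and $\Theta'(t_nv)=\lambda_n$. Set

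$$F(x)=G(x)+\varepsilon\,\Theta(G(x))\,v,\qquad L=F'.$$

Let $\Lambda=a\sup\|\Theta'\|$. On $B$ we have

$$\|F(x)-F(\bar x)\|\ge(1-\varepsilon\Lambda)\|G(x)-G(\bar x)\|,$$

$$\|F(x)-F(\bar x)-F'(\bar x)(x-\bar x)\|\le\big(C_\chi\varepsilon+\varepsilon\Lambda(2+C_\chi\varepsilon)\big)\|G(x)-G(\bar x)\|.$$

For each fixed $\chi$ and all small $\varepsilon$, we therefore have a test problem with solution $0$.

We require $\chi=1$ near $t_*$, and discard finitely many $n$ so that $\chi=1$ on all the intervals $a^{-1}I_n$. Then $F=A$ near every $x$ with $\phi(x)\notin\operatorname{supp}\chi$. At the iterate $x_1=t_nx_0$,

$$r_1=(t_n-\delta_n/a)v,\qquad L(x_1)=\big(I+\varepsilon\lambda_n(\cdot)v\big)(A+\varepsilon K).$$

For large $n$ we have $\|r_1\|\ge a/2$, and $\|L(x_1)\|\le(1+a)(\|A\|+\|K\|)$. By (10) and (11), there is $c\in(0,t_*)$, independent of $\chi$ and $\varepsilon$, such that $\|x_k\|\le t_*-c$ for $k\ge2$ and large $n$.

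Choose $\chi$ with support in $(t_*-c,1)$, and then $\varepsilon$ small. Now $L(x_i)=A$ for $i\ne1$. By (11), $\alpha_1$ is bounded away from zero, and

$$\langle g_1,h_n\rangle=\|r_1\|^{s-1}\big(\varepsilon^2a\langle\lambda_n,Kh_n\rangle+o(1)\big).$$

Thus (22) holds with $i_0=1$. ∎

**Example 5.2.** Let $X=\ell^2$, with unit vectors $e_n$, and $p=2$.

- For $Y=\ell^r$ with $1\le r<2$, every bounded operator $X\to Y$ is compact by Pitt's theorem. The method converges on all test problems.
- For $Y=\ell^2$ or $Y=c_0$, property (P) holds, but non-compact operators exist. (In $c_0$, the sets $J(v_n)$ eventually lie in one finite-dimensional space.) The method converges on all test problems with continuous $L$, and fails on some Fréchet differentiable one.
- For $Y=C[0,1]$, property (P) fails. Let $Ke_n=f_n$ be disjointly supported nonnegative bumps of height one, and take $v_n=1+f_n/n$. If $j_n$ is $\|v_n\|^{s-1}$ times the point mass at a peak of $f_n$, then $K^*j_n=\|v_n\|^{s-1}e_n$.
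- For $Y=L^1[0,1]$, property (P) fails as well. Let $Ke_n=f_n$ be the Rademacher functions of $[0,\frac12]$, extended by zero, and take $v_n=\mathbf 1_{[1/2,1]}+f_n/n$. Then $j_n=\|v_n\|^{s-1}\operatorname{sign}v_n$ gives $K^*j_n=\frac12\|v_n\|^{s-1}e_n$.

In the last two spaces, even a smooth forward operator can therefore defeat the method. Theorem 4.3 shows that this cannot happen if its linearizations are compact.

**Remark 5.3.** The passage to a subsequence in Theorem 4.3 cannot be avoided in general. Let $X$ be the Euclidean plane and $Y=(\mathbb R^2,\|\cdot\|_1)$. Take

$$F(t,u)=(t,\varepsilon\chi(t)u),\qquad x_0=(1,0),\qquad y=0,\qquad y^\delta=(0,\pm\delta),$$

with $L=F'$ and with $\chi$ and $\varepsilon$ chosen as in the proof of Theorem 5.1(i). Assumptions 1–3 hold. The vector $g_0$ is a positive multiple of $(1,\mp\varepsilon)$, and every later $g_i$ has second coordinate zero. By (14), the second coordinate of $x_{k_\delta}$ stays away from zero and has the sign of the noise. The two families of data thus lead to different solutions.
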